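# The Largest Enforceable Safety Margin in Continuous-Time Transformers with Sharp, Full-Rank Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier filters acting on the first token of a continuous-time transformer certify a toxicity margin, but only until the state leaves a domain where the input has authority. We ask which margins can be enforced without this proviso, on every prompt of at most $k$ unit vectors with a given last token. We assume fixed depth, a fixed number of heads, bounded Lipschitz data, and uniformly invertible key–query matrices at inverse temperature $\lambda$. With $m$ controlled tokens, at least one per head, the best margin converges to the clearance of one trajectory of the zero-temperature flow as $k\to\infty$ and $\lambda/\log(k+m)\to\infty$. A bounded open-loop controller that ignores the classifier attains this limit. We then determine how much any other controller can add. As $\lambda\to\infty$, the largest gain over all prefix lengths, embedding dimensions and single-head models with fixed bounds is
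$$\exp\Big(-(\sqrt2+o(1))\sqrt{\log k\,\log\log k}\Big).$$
The upper bound uses an explicit prompt that neutralizes all controllers at once. The matching construction uses $k$ controlled tokens and a dimension that grows slowly with $k$. A rank-one example shows that invertibility cannot be dropped.

## I. Introduction

When depth is treated as time, a transformer [1] becomes a system of interacting particles on a sphere [2], and avoiding toxic output becomes a state constraint on the last particle. Silvestre, Rodríguez Abella and Tabuada [3] enforce this constraint with a control barrier function and an input on the first token. Singh, Singh, Tiwari and Fujisawa [4] use a Barrier Lyapunov Function (BLF) to obtain a positive margin. Their guarantee lasts while the state remains in a certified domain $\mathcal D$. This leaves open whether a better barrier, or a longer controlled prefix, could enforce the margin unconditionally.

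Several limits on the influence of a few tokens are known. They include reachability and insensitivity certificates for one layer [5], [6], capacity bounds for prompt tuning [7], and long-context estimates for deep models [8], [9]. The quantitative bounds rely on bounded logits or on Lipschitz constants of attention, and so deteriorate as attention sharpens. Sharp attention is also the regime in which one token can outweigh a long prompt.

The closest results in that regime concern uncontrolled dynamics. For invertible weights, Bruno, Pasqualotto and Agazzi [10] identified the zero-temperature flow used below. Alcalde, Bungert, Riedl and Roith [11] proved a rate of convergence to it. Both works assume a token density bounded below on the whole sphere. The constants in [11] depend on the dimension, and the finite-token result in [10] needs $\lambda$ to grow slowly with $k$.

We show that a designed finite prompt forces the last token along this flow against every controlled prefix, at every sufficiently large $\lambda$. Its length is quasi-polynomial in the inverse accuracy and independent of the dimension. We also show that this length is optimal in the worst case, including the constant in the exponent. All statements concern the idealized model under Assumption 1, except for the rank-one example.

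***Contributions.***

- We identify the best enforceable margin for long prompts and sharp attention. One controlled token per head attains it asymptotically, with bounded input and no certified domain (Theorem 1, Corollary 1).
- We construct a prompt on which no controller does much better (Theorem 2). On this prompt, a BLF filter asked for a larger clearance floor cannot remain in its domain (Corollary 3).
- We construct models in which $k$ controlled tokens achieve the matching gain at large $\lambda$. The worst-case gain therefore decays more slowly than every power of $k$ (Theorem 3, Corollary 2).
- For one controlled token, we give a weaker ceiling valid at all temperatures, and a rank-one model in which Theorem 2 fails (Section V).

**Notation.** $\mathbb S$ is the unit sphere of $\mathbb R^{n+1}$, $n\ge1$, and $\Pi_y=I-yy^\top$. Norms are Euclidean or operator norms. For $C>0$ and $k\ge1$, set
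$$\omega_C(k)=\sum_{j\ge1}\frac{C^j}{j!}\,k^{-1/j}.$$

## II. Problem Statement

### A. System Description

The ellipsoid of [3], [4] becomes $\mathbb S$ under the substitution $y\mapsto W^{1/2}y$, so we work on $\mathbb S$. A sequence consists of controlled tokens $z_1,\dots,z_m$, followed by a *prompt* $y_1,y_2,\dots$ of at most $k$ tokens. The last prompt token is denoted by $y_*$. For $t\in[0,T]$,
$$\dot y_i=\Pi_{y_i}\Big(\sum_{\eta=1}^H U_\eta(t)\,\bar y_i^{\,\eta}+\varphi(t,y_i)\Big),\qquad 
\bar y_i^{\,\eta}=\frac{\sum_v e^{\lambda y_i^\top P_\eta(t)v}\,v}{\sum_v e^{\lambda y_i^\top P_\eta(t)v}}.\tag{1}$$
Here $\varphi$ is the feedforward term, and $v$ runs over the tokens *visible* to $y_i$. These are all tokens under full attention, and $z_1,\dots,z_m,y_1,\dots,y_i$ under causal attention. Our results hold in both cases. For a classifier $h_0\ge0$ and a threshold $\gamma$, the clearance is $h(y_*)=\gamma-h_0(y_*)$.

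**Assumption 1 (Regularity and full rank).** The $P_\eta$ are $C^1$, and the $U_\eta$ and $\varphi$ are continuous. For some $L\ge1$ and all $t,\eta$,
$$\sigma_{\min}(P_\eta)\ge1,\qquad \|P_\eta\|,\ \|\dot P_\eta\|,\ \sum_\eta\|U_\eta\|,\ |\varphi|\ \le L,$$
and $\varphi(t,\cdot)$ and $h_0$ are $L$-Lipschitz.

The scale of $P_\eta$ is absorbed in $\lambda$. Thus almost every constant choice of key–query matrices satisfies the assumption for some $L$.

**Admissible controls.** A control is any piecewise continuous curve $z:[0,T]\to\mathbb S^m$. For $m=1$, this includes every first-token trajectory produced by the inputs of [3], [4]. Conversely, such a curve is an $L^1$ limit of Lipschitz curves with prescribed initial values. At fixed $\lambda$, Grönwall's inequality makes the corresponding prompt trajectories converge uniformly. Allowing jumps therefore does not change the value defined next.

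### B. Problem Formulation

**Problem 1 (Largest enforceable margin).** For $x\in\mathbb S$, determine
$$\Gamma_{m,k}(x)=\inf_{\text{prompts}}\ \sup_{z}\ \min_{0\le t\le T}h(y_*(t)),$$
where the infimum is over prompts of length at most $k$ with $y_*(0)=x$.

The controller knows the whole prompt and has no input bound. Hence no safety filter on $m$ tokens can guarantee a margin above $\Gamma_{m,k}(x)$.

### C. Challenges and Research Objectives

An upper bound requires a prompt that works even though the controller can disturb each of its tokens. It must also avoid the Lipschitz constant of (1), which grows with $\lambda$. A lower bound requires a controller that succeeds on every prompt. We seek (i) the limit of $\Gamma_{m,k}$, (ii) a controller attaining it, and (iii) matching bounds on the remainder that are uniform in $n$.

## III. Proposed Methodology

We first describe sharp attention geometrically, and then define a controller and an opposing prompt. Assumption 1 is in force until Section V-B.

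### A. Targets and the Zero-Temperature Flow

The *target* of $y$ in head $\eta$ is the point of $\mathbb S$ with the largest logit. Replacing each attention average by the target gives a vector field $F$:
$$a_\eta(t,y)=\frac{P_\eta(t)^\top y}{|P_\eta(t)^\top y|},\qquad F(t,y)=\Pi_y\Big(\sum_\eta U_\eta(t)a_\eta(t,y)+\varphi(t,y)\Big).$$
For one head and $\varphi=0$, this is the field of [10]. Let $\Phi_t$ be its flow from time $0$, and put
$$\xi(t)=\Phi_t x,\qquad \Gamma_\infty(x)=\min_{0\le t\le T}h(\xi(t)),\qquad \theta=\sqrt{\frac{2\log(k+m)}{\lambda}}.$$

Radial projection is $1$-Lipschitz outside the open unit ball. Hence $a_\eta$ is $L$-Lipschitz in each argument. Since $\|\Pi_y-\Pi_{y'}\|\le2|y-y'|$, the field $F$ is $6L^2$-Lipschitz in $y$. Also $|F|\le2L$.

Sharp attention selects the tokens nearest to the target; see [12] for related hardmax geometry. The next lemma is a finite-token form of the Laplace principle in [11, Lemma 5].

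**Lemma 1.** If a token visible to $y_i$ lies within $r$ of $a=a_\eta(t,y_i)$, then $|\bar y_i^{\,\eta}-a|\le r+\theta$.

*Proof.* Let $\kappa=\lambda|P_\eta^\top y_i|\ge\lambda$. The attention weights are $p_v=Z^{-1}e^{-\kappa|v-a|^2/2}$, where $Z\ge e^{-\kappa r^2/2}$. Therefore
$$\frac\kappa2\sum_vp_v|v-a|^2=-\sum_vp_v\log p_v-\log Z\le\log(k+m)+\frac{\kappa r^2}2.$$
Jensen's inequality finishes the proof. ∎

**Lemma 2.** Let $p=y_i(0)$. Suppose that, for every $t$ and $\eta$, some token visible to $y_i$ lies within $\varrho(t)$ of $a_\eta(t,\Phi_tp)$. Then
$$|y_i(t)-\Phi_tp|\le C_0\int_0^t(\varrho(s)+\theta)\,ds,\qquad C_0=Le^{7L^2T}.$$

*Proof.* Write $E=|y_i-\Phi_tp|$. The given token lies within $\varrho+LE$ of $a_\eta(t,y_i)$. Lemma 1 gives $|\dot y_i-F(t,y_i)|\le L(\varrho+LE+\theta)$. Hence
$$E(t)\le\int_0^t\big(7L^2E+L(\varrho+\theta)\big)\,ds,$$
and Grönwall's inequality applies. ∎

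Neither lemma restricts the positions of the remaining tokens, so either player can use them.

### B. The Anchor Controller and the Relay Prompt

For $m\ge H$, the *anchor controller* is
$$z_\eta(t)=a_\eta(t,\xi(t)),\qquad \eta=1,\dots,H,\tag{2}$$
with any other controlled tokens arbitrary. It acts as a moving version of an attention sink [13].

The prompt can imitate (2) by sending tokens past the targets of $y_*$ at the right times. A token that follows $\Phi$ meets the target of the trajectory from $p$, at time $s$, if it starts at
$$G_{\eta,s}\,p=\Phi_s^{-1}\big(a_\eta(s,\Phi_sp)\big).$$
The controller could push these tokens off course, so their own targets must be occupied as well. Algorithm 1 iterates this idea.

> **Algorithm 1: Relay prompt**
>
> 1. Set $J=\lfloor\log k/\log(2H)\rfloor$. Level $0$ consists of $x$.
> 2. For $1\le j\le J$, set $M_j=\lfloor k^{1/j}/(2H)\rfloor\ge1$. Level $j$ consists of all points $G_{\eta_j,s_j}\cdots G_{\eta_1,s_1}x$ with $\eta_l\in\{1,\dots,H\}$ and $s_l\in\frac{T}{M_j}\{0,\dots,M_j-1\}$.
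> 3. Output the levels in the order $J,J-1,\dots,0$.

Level $j\ge1$ has at most $(HM_j)^j\le2^{-j}k$ points. These levels contain fewer than $k$ points in total, so the prompt has length at most $k$. It does not depend on $\lambda$, $m$ or the classifier.

## IV. Safety and Optimality Analysis

In this section $C$ denotes a sufficiently large constant depending only on $L$, $T$ and $H$.

### A. Attainable Margin and Margin Ceiling

**Theorem 1 (Unconditional safety).** Let Assumption 1 hold and $m\ge H$. For every prompt of length at most $k$ ending in $x$, the controller (2) gives
$$\max_{t\le T}|y_*(t)-\xi(t)|\le C\theta.$$
The curves in (2) have speed at most $3L^2$.

*Proof.* Apply Lemma 2 to $y_*$ with $\varrho=0$. The speed is at most $L+L|\dot\xi|\le3L^2$. ∎

If the positions (2) are sampled and held with period $\Delta t$, Lemma 2 applies with $\varrho=3L^2\Delta t$. The error is then at most $C(\theta+\Delta t)$.

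**Theorem 2 (One prompt neutralizes every controller).** Let Assumption 1 hold. On the relay prompt, for all $n$, $m$, $\lambda$ and every control,
$$\max_{t\le T}|y_*(t)-\xi(t)|\le\omega_C(k)+C\theta.$$

*Proof.* **Step 1 (covering).** The maps $\Phi_s$, $\Phi_s^{-1}$ and $a_\eta$ are Lipschitz in time and space, with constants depending only on $L$ and $T$. Choose $\Lambda=\Lambda(L,T)\ge2$ so that each $\Phi_t$ is $\Lambda$-Lipschitz and
$$|G_{\eta,s}p-G_{\eta,s'}p'|\le\Lambda\big(|s-s'|+|p-p'|\big).$$
Take any point $G_{\eta_j,s_j}\cdots G_{\eta_1,s_1}x$ with $j\le J$ and $s_l\in[0,T]$. Rounding the times to the grid gives a point of level $j$. Since $M_j\ge k^{1/j}/(4H)$, the two points differ by at most
$$(\Lambda+\dots+\Lambda^j)\,T/M_j\le8HT\Lambda^jk^{-1/j}=:r_j.$$
Put $C_1=8H(1+T)\Lambda^2$ and $\varrho_j=C_1^jk^{-1/j}$. Then $\Lambda r_j\le\varrho_j$. Also $\varrho_{J+1}\ge2$, because $k^{1/(J+1)}<2H$.

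**Step 2 (recursion).** Fix a control. Let $E_j(t)$ be the maximum of $|y_i(t)-\Phi_ty_i(0)|$ over level $j$, and set $E_{J+1}=0$.

Let $p$ belong to level $j<J$. By Step 1, the point $G_{\eta,t}p$ is within $r_{j+1}$ of the initial position of a token of level $j+1$. That token is visible to level $j$. At time $t$ it lies within $\varrho_{j+1}+E_{j+1}(t)$ of
$$\Phi_tG_{\eta,t}p=a_\eta(t,\Phi_tp).$$
For $j=J$, any visible token satisfies the same bound, since $\varrho_{J+1}\ge2$. Lemma 2 gives
$$E_j(t)\le C_0\int_0^t\big(E_{j+1}(s)+\varrho_{j+1}+\theta\big)\,ds,\qquad0\le j\le J.$$

**Step 3 (iteration).** Repeated substitution, as in Picard iteration, yields
$$E_0(t)\le\sum_{j=1}^{J+1}\frac{(C_0t)^j}{j!}(\varrho_j+\theta)\le\omega_{C_0C_1T}(k)+e^{C_0T}\theta.\qquad∎$$

Since $h$ is $L$-Lipschitz and $L\omega_C\le\omega_{LC}$, the two theorems combine as follows.

**Corollary 1 (Largest enforceable margin).** Under Assumption 1,
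$$\Gamma_\infty(x)-C\theta\ \le\ \Gamma_{m,k}(x)\ \le\ \Gamma_\infty(x)+\omega_C(k)+C\theta.\tag{3}$$
The lower bound requires $m\ge H$. The upper bound holds for all $m$.

### B. Sharpness of the Ceiling

We now show that each term of $\omega_C(k)$ is necessary, up to the value of $C$.

**Theorem 3 (Matching controller).** Let $c=10^{-12}$. For every integer $J\ge1$ there are a point $x$ and a model satisfying Assumption 1, with $n=2J+2$, $H=T=1$, $L=2$, constant parameters and an affine classifier, such that
$$\Gamma_{k,k}(x)\ge\Gamma_\infty(x)+\frac{c^J}{J!}\,k^{-1/J}$$
for all $k\ge1$ and all $\lambda\ge\lambda_0(J,k)$.

A prompt of $k$ tokens must leave gaps of size about $k^{-1/J}$ in a $J$-dimensional set of targets. The controller enters these gaps and pulls the tokens that attend to them out of position. This opens gaps one relay level closer to $y_*$, and the process repeats.

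*Proof.* **Step 1 (model).** Write $y=(\nu,\zeta_0,\dots,\zeta_J)\in\mathbb R\times\mathbb C^{J+1}$, and define real-linear maps
$$Ay=(\nu,\zeta_1,\dots,\zeta_J,\zeta_0),\qquad By=(0,\mathrm i\zeta_0,0,\dots,0).$$
With $\alpha=\sqrt3/2$ and $\rho=1/(2\sqrt J)$, take
$$P=U=A^\top,\quad\varphi(y)=By,\quad h_0(y)=2-\nu+\tfrac1{24}\operatorname{Im}\zeta_0,\quad x=(0,\alpha,\rho,\dots,\rho).$$
The target of $y$ is $Ay$, so $F(y)=By$ and $\Phi_t=e^{tB}$.

For the rest of the proof, multiply every token by $e^{-tB}$. In this rotating frame the target of $y_i$ is $a_i=G_ty_i$, where $G_t=e^{-tB}Ae^{tB}$. The map $G_t$ is orthogonal, preserves $\nu$, and has $\|\dot G_t\|\le2$. The dynamics become
$$\dot y_i=\Pi_{y_i}G_t^\top\bar y_i=\Pi_{y_i}G_t^\top(\bar y_i-a_i),\qquad \dot\nu_i=\nu(\bar y_i)-\nu_i\langle a_i,\bar y_i\rangle.\tag{4}$$
In particular, prompt tokens have speed at most $1$.

Distances in this proof are geodesic. Let $\ell(y)=\arcsin\nu$ be the latitude, and call a level set of $\ell$ a *wall*.

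**Step 2 (controller).** Put
$$\tau=\frac1{10J},\qquad d_{J+1}=10^{-6}J^{-2}k^{-1/J},\qquad d_j=\frac{\tau}{50}\,d_{j+1}\quad(1\le j\le J).$$
Let $I_j=[1-j\tau,\,1-(j-1)\tau]$ for $1\le j\le J+1$. Thus $I_{J+1}$ comes first in time and $I_1$ last. Divide these intervals into cells of a common length $\Delta\le d_1/2$, chosen from $J$ and $k$ alone. Set $b_j=d_j\Delta/8$, and take $\lambda$ large enough that $\theta\le\tau d_1/10$.

Fix a prompt. Assign a controlled token $z_i$ to each $y_i$, and let any spare ones coincide with the token $z_*$ assigned to $y_*$. Use these rules.

- Until $I_1$ begins, set $z_*=a_*$. Before $I_{J+1}$, the other assigned tokens are arbitrary.
- At the start of each cell of $I_j$, $j\ge2$, choose $b\in[-b_j,b_j]$ at distance at least $b_j/k$ from the latitudes of all non-last prompt tokens. This is possible because there are fewer than $k$ of them. For each such token set $\sigma_i=\operatorname{sign}(\ell(y_i)-b)$. During the cell, let $z_i$ be the point nearest to $a_i$ on the wall $\{\ell=b+\sigma_id_j\}$.
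- In $I_1$, use the same wall rule for every token, including $y_*$, with $b=0$ and $\sigma_i=1$.

If $|\ell(y_i)|>1$ at the start of a cell, hold $z_i$ at any point of its wall instead. This avoids the poles, so the feedback is smooth within each cell and defines an admissible control.

By Lemma 1 and (4), $y_*$ has speed at most $\theta$ until $I_1$ begins. It therefore stays within $\theta$ of $x$ until then. Moreover, every prompt token satisfies
$$|\dot y_i|\le|\ell(y_i)|+2d_j\quad\text{on }I_j.\tag{5}$$
Indeed, under the wall rule $z_i$ is within $|\ell(y_i)|+b_j+d_j$ of $a_i$, and $b_j+\theta\le d_j$. In the exceptional case, $|\dot y_i|\le1\le|\ell(y_i)|+\Delta$.

Let $D$ be the distance from $y_i$ to a fixed point of the equator $\{\nu=0\}$. Since $|\ell(y_i)|\le D$ and $e^\tau\le1.11$, inequality (5) gives
$$D(t)+2d_j\le1.11\,\big(D(s)+2d_j\big)\quad\text{for all }s,t\in I_j.\tag{6}$$

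**Step 3 (the deepest level has gaps).** For $(t_1,\dots,t_j)\in I_1\times\dots\times I_j$, let $p_j=G_{t_j}\cdots G_{t_1}x$. These points lie on the equator. Call the tuple *covered* if, at time $t_j$, some prompt token is within $4d_j$ of $p_j$. Let $q_j$ be the fraction of covered tuples in Lebesgue measure.

For $1\le j\le J$, induction gives
$$p_j=\big(0,\ \rho e^{-\mathrm it_j},\ \underbrace{\rho,\dots,\rho}_{J-j},\ \alpha e^{\mathrm it_1},\ \rho e^{\mathrm i(t_2-t_1)},\dots,\rho e^{\mathrm i(t_j-t_{j-1})}\big).$$
Comparing the $\zeta_0$ coordinates shows that
$$\operatorname{dist}(p_j,x)\ge\alpha-\rho>1/3\qquad(1\le j\le J).\tag{7}$$

Fix $t_{J+1}$ and one prompt token. If this token covers two tuples with that last entry, their points $p_J$ are within $8d_{J+1}$ of each other. Each of the $J$ phases $t_1,t_2-t_1,\dots,t_J-t_{J-1}$ then differs by at most
$$\frac\pi2\cdot\frac{8d_{J+1}}\rho\le26\sqrt J\,d_{J+1}.$$
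The map from times to phases is linear with determinant $1$. Summing over the prompt tokens gives
$$q_{J+1}\le k\big(26\sqrt J\,d_{J+1}/\tau\big)^J\le400^{-J}.\tag{8}$$

**Step 4 (gaps propagate).** We claim that $q_j\le20\,q_{j+1}$ for $1\le j\le J$.

Let $y_i$ cover $(t_1,\dots,t_j)$. Write $d=d_{j+1}$ and $D=\operatorname{dist}(y_i,p_j)$. Applying (6) on $I_j$, and then on $I_{j+1}$, gives
$$D\le5d_j=\frac{\tau d}{10}\ \text{ at the end of }I_{j+1},\qquad D\le\frac d4\ \text{ throughout }I_{j+1}.\tag{9}$$
By (7), $y_i$ is not the last token. For the same reason, $\operatorname{dist}(a_i,z_*)=\operatorname{dist}(y_i,y_*)\ge2d$ on $I_{j+1}$.

Call a cell of $I_{j+1}$ *free* if it contains a time $s$ for which $(t_1,\dots,t_j,s)$ is not covered. Throughout a free cell, $a_i$ is within $d/4+2\Delta$ of $G_sp_j$. Every prompt token is at least $4d-\Delta$ from that point. Hence every prompt token is at least $2d$ from $a_i$.

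Suppose that, at some time in a free cell,
$$\sigma_i\big(\ell(y_i)-b\big)\ge b_{j+1}/(2k).\tag{10}$$
Then $z_i$ is within $d-b_{j+1}/(2k)$ of $a_i$, whereas the opposite wall is at least $d$ away. The total attention weight that $y_i$ gives to tokens off its own wall is therefore at most
$$2k\exp\Big(-\lambda\big[\cos\big(d-\tfrac{b_{j+1}}{2k}\big)-\cos d\big]\Big).$$
This is at most $d/20$ for $\lambda\ge\lambda_0(J,k)$. It follows that
$$\sigma_i\,\nu(\bar y_i)\ge\sin(d-b_{j+1})-d/10\ge3d/4.$$
By (4) and (9), $\sigma_i\dot\nu_i\ge d/2$, and so $\sigma_i\frac{d}{dt}\ell(y_i)\ge d/2$. Condition (10) holds strictly at the start of the cell, and this inequality makes it persist to the end.

At the start of the cell, $\sigma_i\ell(y_i)\ge|\ell(y_i)|-2b_{j+1}$. Thus a free cell increases $|\ell(y_i)|$ by at least $d\Delta/2-2b_{j+1}=d\Delta/4$. By (5) and (9), any other cell decreases it by at most $9d\Delta/4$. If $f$ is the fraction of cells that are not free, (9) implies
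$$\frac{\tau d}{10}\ge\tau d\Big(\frac{1-f}4-\frac{9f}4\Big),$$
so $f\ge1/20$. Every time $s$ in such a cell gives a covered tuple $(t_1,\dots,t_j,s)$. Fubini's theorem proves the claim. Together with (8), it yields $q_1\le1/20$.

**Step 5 (gain in clearance).** Now write $d=d_1$. When $I_1$ begins, $y_*$ is within $\tau d/10$ of $x$. By (5) and (6), during $I_1$ it stays within $d/4$ of $x$ and has speed at most $9d/4$. Hence $\operatorname{dist}(y_*(1),x)\le3\tau d$.

At an uncovered time in $I_1$, all prompt tokens are at least $3d$ from $a_*$, while $z_*$ is within $5d/4$ of it. After enlarging $\lambda_0$, the prompt tokens receive total weight at most $d/20$. All controlled tokens have latitude $d$, so $\dot\nu_*\ge d/2$ as in Step 4. Consequently
$$\nu_*(1)\ge\tau d\Big(-\frac1{10}+\frac{19}{20}\cdot\frac12-\frac1{20}\cdot\frac94\Big)\ge\frac{\tau d}4.$$

In the rotating frame the toxicity is $2-\nu+\frac1{24}\operatorname{Im}(e^{\mathrm it}\zeta_0)$. Its derivative along $y_*$ is at least $(\alpha\cos1-d)/24-5d>0$. It also increases along $\xi$, which is the constant $x$ in this frame. Both clearances are thus smallest at $t=1$, where they differ by at least
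$$\frac{\tau d}4-\frac{3\tau d}{24}=\frac{\tau d}8=\frac{k^{-1/J}}{8\cdot10^{7}\,J^3\,(500J)^J}\ge\frac{c^J}{J!}k^{-1/J}.$$
The last step uses $J^J\le e^JJ!$ and $J^3\le8^J$. The prompt was arbitrary, and $\lambda_0$ does not depend on it. ∎

### C. Main Result

Define
$$\operatorname{Gain}(k)=\sup\ \limsup_{\lambda\to\infty}\big(\Gamma_{m,k}(x)-\Gamma_\infty(x)\big).$$
The supremum is over all $m$, $n$, $x$ and all models satisfying Assumption 1 with $H=T=1$ and $L=2$. By Theorem 1, this is the most that any prefix controller can add to the one-token controller (2) in the sharp-attention limit.

**Corollary 2 (Exact decay law).** There are absolute constants $c',C'>0$ such that $\omega_{c'}(k)\le\operatorname{Gain}(k)\le\omega_{C'}(k)$ for all $k$. Consequently, as $k\to\infty$,
$$\operatorname{Gain}(k)=\exp\Big(-(\sqrt2+o(1))\sqrt{\log k\,\log\log k}\Big).\tag{11}$$

*Proof.* For every $K>0$,
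$$\omega_{K/2}(k)\le\max_{j\ge1}\frac{K^j}{j!}k^{-1/j}\le\omega_K(k).\tag{12}$$
The two bounds now follow from Theorem 3, with $c'=c/2$, and from (3).

It remains to show that every $\omega_K$ has the asymptotics (11). By (12), it suffices to minimize $X/j+\log(j!/K^j)$ over $j$, where $X=\log k$.

For $j\le\sqrt X/\log X$, this expression is at least $\sqrt X\log X-K$. For larger $j$, we have $\log(j!/K^j)\ge(\frac12-o(1))\,j\log X$ uniformly. The arithmetic–geometric mean inequality then bounds the expression below by $(\sqrt2-o(1))\sqrt{X\log X}$. The choice $j=\lceil\sqrt{2X/\log X}\rceil$ attains this value asymptotically. ∎

Inverting (11), the prompt length needed to bring the worst-case gain below $\delta$ is
$$\exp\Big(\big(\tfrac14+o(1)\big)\frac{\log^2(1/\delta)}{\log\log(1/\delta)}\Big).$$
Models of dimension $O(\sqrt{\log k})$ already attain the rate (11).

### D. Relation to the BLF Filter

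We recall [4, Theorem 1]. Let $m=1$, $h_0\in C^2$ and $0<\varepsilon<h_c<\gamma$. For a BLF $V$ and a rate $\beta>0$, put $w(h)=\beta(V(h)-V(h_c))/|V'(h)|$. Let $\mathcal D$ be an open set of states on which $dh_0\ne0$ and the derivative of $\dot y_*$ with respect to the first token is surjective. Call an initial state *certified* if it lies in $\mathcal D$, has $h>\varepsilon$, and has $\dot h\ge w(h)$. The theorem states that, from a certified state, the filter maintains $h(t)\ge\min\{h(0),h_c\}$ while the state remains in $\mathcal D$.

**Corollary 3 (Forced loss of the certificate).** Let Assumption 1 hold, and suppose
$$\Gamma_\infty(x)+\omega_C(k)+C\theta<\min\{h(x),h_c\}.$$
From a certified state carrying the relay prompt, the BLF closed loop has no solution that stays in $\mathcal D$ throughout $[0,T]$. This holds for every choice of $V$, gains, nominal input and $\mathcal D$.

*Proof.* Such a solution would satisfy the clearance floor on $[0,T]$, contradicting Theorem 2. ∎

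**A certified state from which every controller fails.** Take the model of Theorem 3, with the relay prompt, $z_1(0)=Ax$, $\gamma=2.02$, $h_c=0.01$ and $\varepsilon=0.005$.

At $z_1=Ax$ the logit of the first token is stationary. The derivative of $\dot y_*$ in that token is therefore a positive multiple of the isomorphism $A^\top:T_{Ax}\mathbb S\to T_x\mathbb S$. Also $dh_0\ne0$ at $x$. Let $\mathcal D$ be the set of all states with these two properties. Since $h(x)=0.02>h_c$, the number $w(h(x))$ is negative and proportional to $\beta$. As $\dot h(0)$ is bounded, the state is certified for large $\beta$.

However, $\Gamma_\infty(x)=0.02-\frac{\sqrt3}{48}\sin1<-0.01$. For large $k$ and small $\theta$, every controller crosses the toxicity threshold itself.

## V. Role of the Assumptions

### A. Arbitrary Temperature

Bound (3) is useful for large $\lambda$. For small $\lambda$, one can dilute the controlled token with repeated tokens, an idea found in [6], [8]. The two attacks together cover all temperatures. Let $\chi$ solve
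$$\dot\chi=\Pi_\chi\Big(\sum_\eta U_\eta\chi+\varphi(t,\chi)\Big),\qquad\chi(0)=x,$$
and put $\Gamma_0(x)=\min_{t\le T}h(\chi(t))$.

**Proposition 1.** Under Assumption 1, for all $\lambda>0$ and $k\ge k_0(L,T,H)$,
$$\Gamma_{1,k}(x)\le\max\{\Gamma_0(x),\Gamma_\infty(x)\}+C(L,T,H)\frac{(\log\log k)^{3/2}}{\sqrt{\log k}}.$$

*Proof.* Put $J=\lceil\log\log k\rceil$ and $R=k^{1/J}$.

Suppose first that $\lambda\ge(\log R)/(4L)$. Use $\Gamma_{1,k}\le\Gamma_{1,k'}$ with $k'=\lceil e^{J^2}\rceil\le k$, and apply (3). The proof of Corollary 2 gives $\omega_C(k')=O(e^{-J})$. The corresponding $\theta$ is $O(J^{3/2}/\sqrt{\log k})$.

Otherwise, take $k$ copies of $x$ as the prompt. Set $E_j=\max_{i\ge kR^{-j}}|y_i-\chi|$ for $0\le j\le J$. Let $j<J$ and $i\ge kR^{-j}$. Each attention weight of $y_i$ is at most $e^{2\lambda L}/i\le\sqrt R/i$. The controlled token and the prompt tokens of index below $kR^{-j-1}$ number at most $2kR^{-j-1}$. Hence $|\bar y_i^{\,\eta}-\chi|\le E_{j+1}+4R^{-1/2}$, and Grönwall's inequality gives
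$$E_j(t)\le C_0\int_0^t\big(E_{j+1}+4R^{-1/2}\big)\,ds.$$
Since $E_J\le2$, iteration yields $E_0\le2(C_0T)^J/J!+4e^{C_0T}R^{-1/2}=O(1/\log k)$. ∎

### B. Singular Key–Query Matrices

**Proposition 2.** On the circle, with coordinates $y=(s,r)$, let $H=1$, $P=U=e_1e_2^\top$, $\varphi=0$, $h_0=1+s$ and $T=16$. Let $x$ have first coordinate $s_x\in(0,1)$. Then $\xi$ is well defined, and there is $c_1>0$, independent of $k$, such that
$$\Gamma_{1,k}(x)\ge\Gamma_\infty(x)+c_1\qquad\text{for all }k\text{ and all }\lambda\ge\lambda_0(k).$$

*Proof.* For $s>0$ the target is $e_2$, so $\operatorname{artanh}s$ grows at unit rate along $\xi$. The actual dynamics are
$$\dot s_i=r_i^2\,M_i(t,\lambda s_i),\qquad M_i(t,\sigma)=\frac{\sum_vr_ve^{\sigma r_v}}{\sum_ve^{\sigma r_v}},$$
where $M_i$ is nondecreasing in $\sigma$. Hold the controlled token fixed, with second coordinate $r_z\in[-1,-\frac12]$. We show that it can empty the arc $\{r>\frac12\}$.

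Put $\sigma_0=4\log(k+1)$. The entropy bound used in Lemma 1 gives $M_i\ge r_i-\frac14$ for $\sigma\ge\sigma_0$, and $M_i\le r_z+\frac14\le-\frac14$ for $\sigma\le-\sigma_0$. Thus, on the closed arc and outside the layer $\{|s|<\sigma_0/\lambda\}$, the quantity $|s_i|$ grows at rate at least $1/16$. Such a token leaves the arc within $14$ time units, and no token enters it.

It remains to clear the layer. Let $\sigma_i$ be $\lambda s_i(0)$ clipped to $[-\sigma_0,\sigma_0]$. The equation $M_i(0,\sigma_i)=0$ prescribes the value of $r_ze^{\sigma_ir_z}$, so it excludes at most two values of $r_z$. Hence $\max_{r_z}\min_i|M_i(0,\sigma_i)|$ is positive. It is continuous in the data $(\sigma_i,r_i(0))_i$, which range over a compact set. We can therefore choose $r_z$ so that $|M_i(0,\sigma_i)|\ge\mu_k$ for all $i$, where $\mu_k>0$ depends only on $k$.

Since $|\dot r_v|\le1$, there is $t_k\in(0,1)$ such that each $M_i(t,\sigma_i)$ changes by at most $\mu_k/2$ on $[0,t_k]$. By monotonicity in $\sigma$, a token starting in the layer moves in one direction with $|\dot s_i|\ge\mu_k/8$ until it exits. This takes time at most $16\sigma_0/(\lambda\mu_k)$, which is below $t_k$ for large $\lambda$.

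For $t\ge15$, all tokens therefore have $r\le\frac12$. The rate of $\operatorname{artanh}s_*$ is at most $1$ before that time and at most $\frac12$ afterwards. We may take
$$c_1=\tanh(\operatorname{artanh}s_x+16)-\tanh(\operatorname{artanh}s_x+15.5).\qquad∎$$

**Scope and limitations.** Prompts here consist of arbitrary unit vectors, so no claim is made about prompts drawn from a vocabulary or about deployed models. The constants are not optimized and grow rapidly with $L$ and $T$. Theorem 3 uses $k$ controlled tokens and takes $\lambda$ large after $k$ is fixed. For one controlled token and one head, Corollary 1 determines the limiting margin and bounds the remainder. We do not determine whether a single token attains the rate (11).

## VI. Conclusion

For sharp, full-rank attention and long prompts, the zero-temperature flow decides which margins can be enforced over a fixed depth. Margins below its clearance are enforced by one bounded open-loop token per head. Margins above it are defeated by an explicit prompt, whatever the filter. In the sharp-attention limit, the worst-case room for improvement over all prefixes is $\exp(-(\sqrt2+o(1))\sqrt{\log k\log\log k})$. The exact remainder for a single token, and the value for low-rank heads, remain open.
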